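\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Undoing Low-Degree Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points are drawn from an unknown normal distribution over $\R^n$, and a point is recorded only if it satisfies an unknown degree-$d$ polynomial threshold function (PTF). How many recorded points does it take to recover the normal distribution? The best previous upper bound grows like $n^d$ (for $d\ge2$), which is the cost of learning the PTF. We determine the exponent for every constant $d$. Let $h=\max\{2,\lfloor d/2\rfloor\}$.
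\begin{itemize}
\item If the PTF retains mass at least $\alpha$, then $n^{h}\cdot(\alpha\eps)^{-O_d(1)}$ samples suffice to recover the normal distribution to total variation distance $\eps$. The estimator is not computationally efficient.
\item Every estimator needs $\Omega(n^{h})$ samples, already for $\alpha=1/2$ and $\eps=1/20$.
\end{itemize}
As a consequence, for $d\ge4$ and retained mass bounded away from $0$ and $1$, the $O(n^{d/2})$ sample bound of De, Li, Nadimpalli and Servedio for \emph{detecting} truncation holds even when the normal distribution is unknown. For odd $d\geq5$, removing the bias caused by truncation takes asymptotically fewer samples than detecting the truncation.
\end{abstract}

\section{Introduction}

Recovering a normal distribution from a truncated sample is the founding problem of truncated statistics, going back to Galton, Pearson and Fisher. In high dimensions, Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ18} solved it when the truncation set has constant mass and is available through a membership oracle. They also showed that the problem is impossible when the set is unknown and arbitrary. A series of works \cite{KTZ19,LMZ24,DKPZ24,VW26} has therefore considered unknown sets from a restricted class. A central example is the class of degree-$d$ \emph{polynomial threshold functions} (PTFs), the functions $f=\mathbf 1\{p\geq0\}$ with $\deg p\le d$.

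\medskip\noindent\textbf{Prior Work: Learning the Truncation Set.}
Kontonis, Tzamos and Zampetakis \cite{KTZ19} fit the set together with the distribution. Their sample bound is governed by the VC dimension of the class, and for degree-$d$ PTFs it is $\widetilde O(n^d+n^2)$ at constant mass and accuracy. V\'ari-Kakas and Wiedmer \cite{VW26} recently gave a polynomial-time algorithm that bypasses the set and uses $n^{O(d)}$ samples. They also proved that $n^{\Omega(d)}$ samples are necessary. These results leave the exponent undetermined.

\medskip\noindent\textbf{Prior Work: Detecting Truncation.}
De, Li, Nadimpalli and Servedio \cite{DLNS24} showed that a more modest task is far cheaper than learning the set. If the background is a \emph{known} hypercontractive product distribution, then $O(n^{d/2})$ samples reveal whether a degree-$d$ PTF has removed a constant fraction of it, and this is optimal over the Boolean cube. Their test returns a single bit, and it takes as input the very distribution that a statistician would want to estimate.

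\medskip\noindent\textbf{This Work: \emph{Undoing} Truncation.}
We show that the square-root saving extends to the estimation problem itself. The normal distribution can be recovered from a sample that is much too small to locate the truncation set.

\subsection{Our Results}

We write $N(\mu,\Sigma)|_f$ for $N(\mu,\Sigma)$ conditioned on $f=1$. The \emph{mass} of $f$ is its acceptance probability under $N(\mu,\Sigma)$. Covariance matrices are positive definite but otherwise unrestricted.

\medskip\noindent\textbf{An Estimator.} Our main result is the following.

\begin{theorem}[Undoing PTF truncation]\label{thm:ub}
Fix $d\ge1$ and let $h=\max\{2,\lfloor d/2\rfloor\}$. For all $n$ and all $\alpha,\eps\in(0,1/2]$ there is an estimator with the following guarantee. Given
\[
n^{h}\cdot(\alpha\eps)^{-O_d(1)}
\]
samples from $N(\mu,\Sigma)|_f$, where $\mu$ and $\Sigma$ are unknown and $f$ is an unknown degree-$d$ PTF of mass at least $\alpha$, it outputs $(\hat\mu,\hat\Sigma)$ such that $\dtv(N(\hat\mu,\hat\Sigma),N(\mu,\Sigma))\le\eps$ with probability at least $0.99$. If $\Sigma$ is known, the same holds with $h=\max\{1,\lfloor d/2\rfloor\}$.
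\end{theorem}

For $d\le5$ the dependence on $n$ is thus the same as with no truncation at all. The theorem concerns samples only: the estimator performs an exhaustive search, and we do not compute the exponent of $1/(\alpha\eps)$.

\medskip\noindent\textbf{A Matching Lower Bound.}
Learning an untruncated normal distribution is well known to require $\Omega(n^2)$ samples, or $\Omega(n)$ if $\Sigma$ is known. Together with the next theorem, this shows that both exponents in Theorem~\ref{thm:ub} are optimal for every $d$, with no logarithmic gap.

\begin{theorem}[Lower bound for undoing PTF truncation]\label{thm:lb}
Fix $d\geq2$. Suppose that an estimator recovers $N(\mu,I_n)$ to total variation distance $1/20$, with probability at least $2/3$, whenever $\mu=\pm e_1/4$ and the samples are truncated by a degree-$d$ PTF of mass at least $1/2$. Then it uses $\Omega_d(n^{\lfloor d/2\rfloor})$ samples.
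\end{theorem}

\noindent\textbf{Detection with an Unknown Background.}
Theorem~\ref{thm:ub} can supply the background distribution that the test of \cite{DLNS24} needs. We prove the following in Appendix~\ref{app}.

\begin{corollary}\label{cor:detect}
Fix $d\ge1$ and let $\alpha,\eps\in(0,1/2]$. With $n^{\max\{2,d/2\}}(\alpha\eps)^{-O_d(1)}$ samples one can distinguish, with probability $9/10$, between an unknown normal distribution and an unknown normal distribution truncated by a degree-$d$ PTF of mass in $[\alpha,1-\eps]$. This task requires $\Omega_d(n^{d/2})$ samples even if the normal distribution is known.
\end{corollary}

For odd $d\geq 5$ and constant $\alpha,\eps$, estimation is therefore cheaper than detection by a factor of order $\sqrt n$. There is no contradiction, since a truncation can be hard to notice without biasing the estimate.

\subsection{Techniques}

\subsubsection{Overview of Theorem~\ref{thm:ub}}

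We construct a class of tests of VC dimension $O(n^h)$ that separates any two truncated distributions whose underlying normal distributions are far apart. A minimum-distance estimator then does the rest.

Think of a polynomial as \emph{affordable} if it can be specified with $O(n^h)$ parameters or bits. A degree-$d$ polynomial decomposes as an affordable part plus a sum $\sum a_\nu b_\nu$. Here each $b_\nu$ has degree greater than $d/2$ and is \emph{regular}, meaning that it has no significant correlation with a product of lower-degree polynomials. Regular polynomials behave like Gaussian noise. Crucially, the degree bound prevents two of the $b_\nu$ from being multiplied together, so the noise enters linearly. We deduce that, as far as the relevant tests can tell, the PTF accepts $x$ with probability
\[
\Phi\big(m(x)/\sqrt{w(x)}\big),
\]
where $m$ and $w$ are affordable polynomials and $\Phi$ is the normal distribution function. We call this a \emph{probit rule}.

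It remains to show that probit rules cannot disguise one normal distribution as another. A disguise would be an approximate identity $\Phi(t_1)\approx e^{\ell}\,\Phi(t_2)$, with $t_1,t_2$ algebraic and $\ell$ a nonconstant log-likelihood ratio. An exact identity is impossible, for the same reason that $\Phi$ is not an elementary function. We make this quantitative and dimension-free by restricting to a random ellipse and applying the Nullstellensatz to a system of differential equations that depends only on $d$.

\subsubsection{Overview of Theorem~\ref{thm:lb}}

With fewer than $n^{\lfloor d/2\rfloor}$ samples, polynomials of degree $\lfloor d/2\rfloor$ also act as noise, and these can be squared. The sum of two squared Gaussians is exponentially distributed, and exponential noise \emph{can} cancel a likelihood ratio. The main work is to show that this noise looks independent across as many as $c\,n^{\lfloor d/2\rfloor}$ points.

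\subsection{Related Work}

The closest results are \cite{KTZ19,VW26,DLNS24}, discussed above. Theorem~\ref{thm:lb} uses the same means, mass and accuracy as the lower bound of \cite{VW26}. Lee, Mehrotra and Zampetakis give estimators for sets with low-degree polynomial approximations \cite{LMZ24}. They also detect PTF truncation of an approximately known background, using $O(n^d)$ samples \cite{LMZ25}. Statistical query lower bounds for unknown truncation appear in \cite{DKPZ24}.

We borrow several ideas. Splitting a Gaussian polynomial into regular pieces is due to De and Servedio \cite{DS14}, and the accompanying integration by parts is the Malliavin--Stein method \cite{NP12}. The iteration in Proposition~\ref{prop:stein} is a boosting argument in the style of \cite{TTV09,DKRRY21}. Studying successive derivatives along a polynomial vector field is the standard approach to multiplicity estimates \cite{Gab99}. The estimator follows Yatracos \cite{Yat85}. Our lower bound uses the ``shadow samples'' of \cite{DNS23,DLNS24} and second-order concentration in the spirit of \cite{AW15}.

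We leave open the following question: \emph{what is the best sample exponent achievable in polynomial time?}

\section{Preliminaries}

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $d$. We write $\gamma=N(0,I_n)$ and $\varphi=\Phi'$. Unless indicated otherwise, expectations, inner products and norms $\|\cdot\|$ of functions are those of $L^2(\gamma)$, while $|\cdot|$ is the Euclidean norm. Let $\cH_k$ be the span of the Hermite polynomials of degree exactly $k$, and let $J_k$ be the orthogonal projection onto $\cH_k$.

\begin{fact}[Hypercontractivity \cite{NP12} and Carbery--Wright \cite{CW01}]\label{fact:poly}
Polynomials $p,q$ of degree $O(d)$ satisfy $\|pq\|\lesssim\|p\|\,\|q\|$. If $p\neq0$ has degree at most $k$, where $1\le k\le d$, then $\gamma\{|p|\le s\|p\|\}\lesssim s^{1/k}$ for all $s>0$.
\end{fact}

\begin{fact}[\cite{DMR18,AAL23}]\label{fact:tv}
$\dtv(N(\mu,\Sigma),\gamma)=\Theta(\min\{1,|\mu|+\|\Sigma-I\|_F\})$.
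\end{fact}

Let $\rho$ be the density of $N(\mu,\Sigma)$ with respect to $\gamma$. Since $\Var[\log\rho]=\frac12\|I-\Sigma^{-1}\|_F^2+|\Sigma^{-1}\mu|^2$, Fact~\ref{fact:tv} gives
\begin{equation}\label{eq:varl}
\Var[\log \rho]\gtrsim \dtv(N(\mu,\Sigma),\gamma)^2 .
\end{equation}

\begin{fact}[See \cite{AB99}]\label{fact:vc}
For a class of VC dimension $V\geq1$, with probability $0.99$ a sample of size $O(V/\theta^2)$ estimates the probability of every set in the class to within $\theta$. Also (Warren's theorem), $T\geq P$ polynomials of degree $O(d)$ in $P$ real variables realize at most $O(T/P)^P$ sign patterns.
\end{fact}

\section{An $O(n^h)$-Sample Estimator for Degree-$d$ PTFs}

A degree-$d$ PTF is also a degree-$(2h+1)$ PTF, so throughout this section we assume that $h\ge1$ and $d=2h+1$.

\subsection{Useful Preliminaries}

For $k\ge2$ and $b\in\cH_k$, define
\[
\|b\|_\square=\max\big\{\ip{b,uw}:\ 1\le i\le k/2,\ u\in\cH_i,\ w\in\cH_{k-i},\ \|u\|=\|w\|=1\big\}.
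\]
For a polynomial $y$ of degree at most $d$, let $\partial_by=\sum_{i\geq k}J_{i-k}(b\cdot J_iy)$. This expression is bilinear in $(b,y)$ and has norm $O(\|b\|\|y\|)$. It has degree at most $\deg y-k$, and it vanishes if $\deg y<k$.

\begin{lemma}\label{lem:grad}
For such $b$ and $y$ we have $\big\|\frac1k\nabla b\cdot\nabla y-\partial_by\big\|\lesssim\|b\|_\square\|y\|$.
\end{lemma}

\begin{proof}
We may assume $y\in\cH_i$. Write $b=I_k(A)$ and $y=I_i(B)$ as multiple Wiener integrals of symmetric tensors. The product formula \cite{NP12} says that
\[
by=\sum_{r=0}^{\min\{k,i\}}P_r,\qquad \nabla b\cdot\nabla y=\sum_{r=1}^{\min\{k,i\}}rP_r,\qquad P_r=r!\binom kr\binom ir I_{k+i-2r}(A\otimes_rB),
\]
where $\otimes_r$ contracts $r$ indices. The term $P_k$, if present, equals $\partial_by$. For $1\le r<k$, the $n^r\times n^{k-r}$ flattening of $A$ has operator norm $O(\|b\|_\square)$, so $\|P_r\|\lesssim\|b\|_\square\|y\|$.
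\end{proof}

Fix a symmetric $\frac12$-net of the unit sphere of each of $\cH_0,\dots,\cH_h$, and let $\cU$ be their union, with $|\cU|\le\exp(O(n^h))$. The norm of a linear functional on $\cH_i$ is at most twice its maximum over the corresponding net. Consequently, a multilinear form in $O(1)$ polynomials of degree at most $h$ has norm at most $O(1)$ times its maximum over arguments in $\cU$.

\begin{lemma}\label{lem:decomp}
For $\zeta\in(0,1/2)$ there are integers $L_0,\dots,L_d\le\zeta^{-O(1)}$ such that every polynomial $p$ with $\deg p\le d$ and $\|p\|\le1$ can be written as $p=\sum_\nu a_\nu b_\nu$, where:
\begin{enumerate}
\item $b_\nu\in\cH_{k_\nu}$ and $\|b_\nu\|\le1$, and at most $L_k$ indices have $k_\nu=k$;
\item $a_\nu$ is a product of at most $d$ elements of $\cU$, and $\deg a_\nu+k_\nu\le d$;
\item if $k_\nu>h$, then $\|b_\nu\|_\square\le\zeta/L_{k_\nu}$.
\end{enumerate}
\end{lemma}

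\begin{proof}
Start from $p=\sum_k1\cdot J_kp$ and process the levels $k=d,\dots,h+1$ in turn. Let $\eta=\zeta/L_k$ and consider a term $ab$ with $b\in\cH_k$.

While $\|b\|_\square>\eta$, there are $1\le i\le\lfloor k/2\rfloor\le h$, $u\in\cU\cap\cH_i$ and a unit $w\in\cH_{k-i}$ with $\ip{b,uw}\ge\eta/2$. Subtract $c\eta J_k(uw)$ from $b$, where $c$ is a small constant. This lowers $\|b\|^2$ by $\Omega(\eta^2)$, so it happens $O(\eta^{-2})$ times. To keep the sum equal to $p$, add the terms
\[
(au)\cdot(c\eta w)\qquad\text{and}\qquad a\cdot(-c\eta J_r(uw))\quad(0\le r<k).
\]
They lie at levels below $k$ and satisfy the norm and degree conditions. We may therefore take $L_d=1$ and $L_k=1+O\big(\sum_{i>k}L_i^3/\zeta^2\big)$.
\end{proof}

\subsection{Simulating PTFs by Probit Rules}

Call a polynomial \emph{$M$-simple} if it is a sum of at most $M$ products of two polynomials of degree at most $h$. The next proposition is an approximate Stein identity. Informally, it says that given the values of five affordable polynomials, $p_j$ is normal with mean $m_j$ and variance $v_j$.

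\begin{proposition}\label{prop:stein}
For every $\zeta\in(0,1/2)$ there are $M\le\zeta^{-O(1)}$ and a set $\cM$ of at most $\exp(Mn^h)$ pairs of polynomials of degree at most $d$ with the following property. Let $p_1,p_2$ have degree at most $d$ and norm $1$. Then there are $(m_1,m_2)\in\cM$ and $M$-simple $v_1,v_2$, all of norm $O(1)$, such that for every polynomial $\ell$ of degree at most $h$, writing
\[
Z_j=p_j-m_j,\qquad Y=(m_1,v_1,m_2,v_2,\ell),
\]
we have for $j=1,2$ that
\begin{equation}\label{eq:stein}
\Big|\E\big[Z_j\Psi(Z_j,Y)-v_j\Psi_z(Z_j,Y)\big]\Big|\lesssim\zeta(1+\|\ell\|)\big(\|\Psi(Z_j,Y)\|+\|(\nabla\Psi)(Z_j,Y)\|\big).
\end{equation}
Here $\Psi(z,y)$ is any $C^1$ function on $\R\times\R^5$ such that $\Psi$ and $\nabla\Psi$ grow at most polynomially.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:decomp} to write $p_j=\sum_{\nu\in \mathcal I_j}a_\nu b_\nu$, with $\mathcal I_1$ and $\mathcal I_2$ disjoint. Set $L=2\sum_kL_k$ and $\kappa=\zeta/L^2$. Call $\nu$ \emph{high} if $k_\nu>h$ and \emph{low} otherwise. Every $a_\nu$ has norm $O(1)$, and $\deg a_\nu\le h$ when $\nu$ is high. The \emph{skeleton} consists of the index sets and the pairs $(a_\nu,k_\nu)$. There are $\exp(O(Ln^h))$ possible skeletons.

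\medskip\noindent\emph{Step 1: the means.}
Let $\mathcal C\subseteq\bigoplus_\nu\cH_{k_\nu}$ be the set of tuples $\bar b$ such that
\[
\|\bar b_\nu\|\le1\ \text{ for all }\nu,\qquad \|\bar b_\nu\|_\square\le\zeta/L_{k_\nu}\ \text{ for high }\nu,\qquad \Big\|\sum_{\nu\in\mathcal I_j}a_\nu\bar b_\nu\Big\|\le1\ \text{ for }j=1,2 .
\]
This set is closed and convex, is determined by the skeleton, and contains both $0$ and $b=(b_\nu)$.

We maintain a point $\bar b\in\mathcal C$, initially $0$, and write $m_j=\sum_{\nu\in\mathcal I_j}a_\nu\bar b_\nu$. A \emph{probe} is one of the following linear functionals of a tuple $r$:
\begin{itemize}
\item $\ip{r_\nu,u}$, for $\nu$ low and $u\in\cU$;
\item $\ip{\partial_{r_\nu}y,u}$, for $\nu$ high and $u\in\cU$, where $y$ is the current $m_1$, the current $m_2$, or a product of two elements of $\cU$.
\end{itemize}
Probes have norm at most some $C=O(1)$, and the negative of a probe is a probe. While some probe $\lambda$ has $\lambda(b-\bar b)>\kappa$, view $\lambda$ as a vector and replace $\bar b$ by the point of $\mathcal C$ nearest to $\bar b+\kappa C^{-2}\lambda$.

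Each step lowers $\|b-\bar b\|^2$ by at least $\kappa^2/C^2$, so there are $O(L/\kappa^2)$ steps. The final pair $(m_1,m_2)$ is determined by the skeleton and the sequence of choices, and each choice has $O(L|\cU|^3)$ options. Let $\cM$ consist of all pairs that can arise. Then $|\cM|\le\exp(Mn^h)$ for a suitable $M$ with $L\le M\le\zeta^{-O(1)}$.

Let $r=b-\bar b$ at termination. Then $\|m_j\|\le1$, $\|r_\nu\|\le2$, $Z_j=\sum_{\nu\in\mathcal I_j}a_\nu r_\nu$, and
\begin{equation}\label{eq:stop}
\sum_{\nu\text{ high}}\|r_\nu\|_\square\lesssim\zeta,\qquad
\|r_\nu\|\lesssim\kappa\ \ (\nu\text{ low}),\qquad
\|\partial_{r_\nu}y\|\lesssim\kappa\ \ (\nu\text{ high}).
\end{equation}
In the last bound, $y$ may be $m_1$, $m_2$, or any product of two polynomials of degree at most $h$ and norm $O(1)$. The probes suffice for this because $\partial_{r_\nu}y$ has degree at most $d-(h+1)=h$.

\medskip\noindent\emph{Step 2: the variances.}
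In this step all sums range over the high indices in $\mathcal I_j$. Define a polynomial and a first-order differential operator by
\[
v_j=\sum_\nu a_\nu\,\partial_{r_\nu}Z_j,\qquad D_jG=\sum_\nu\frac{a_\nu}{k_\nu}\,\nabla r_\nu\cdot\nabla G .
\]
The polynomial $v_j$ is $L$-simple, and its factors have norm $O(1)$. By Lemma~\ref{lem:grad} and \eqref{eq:stop}, every $y$ of degree at most $d$ satisfies $\|D_jy-\sum_\nu a_\nu\partial_{r_\nu}y\|\lesssim\zeta\|y\|$. Using \eqref{eq:stop} again, together with $L^2\kappa=\zeta$ and $\partial_{r_\nu}\ell=0$, we get for $i=1,2$ that
\begin{equation}\label{eq:D}
\|D_jZ_j-v_j\|\lesssim\zeta,\quad\ \|D_jm_i\|\lesssim\zeta,\quad\ \|D_jv_i\|\lesssim\zeta(1+\|v_i\|),\quad\ \|D_j\ell\|\lesssim\zeta\|\ell\|.
\end{equation}
Since $r_\nu\in\cH_{k_\nu}$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[D_jG]=\E[\widetilde Z_jG],\qquad\text{where}\qquad \widetilde Z_j=\sum_\nu\Big(a_\nu r_\nu-\frac1{k_\nu}\nabla r_\nu\cdot\nabla a_\nu\Big).
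\end{equation}
We have $\partial_{r_\nu}a_\nu=0$, so Lemma~\ref{lem:grad} and the first two bounds in \eqref{eq:stop} give $\|\widetilde Z_j-Z_j\|\lesssim\zeta$.

Take $G=Z_jv_j$ in \eqref{eq:ibp}. The left side is $\|v_j\|^2\pm O(\zeta(1+\|v_j\|))$ by \eqref{eq:D}, and the right side is $O(\|v_j\|)$. Hence $\|v_j\|=O(1)$. Now take $G=\Psi(Z_j,Y)$. The chain rule, \eqref{eq:D} and Cauchy--Schwarz yield \eqref{eq:stein}.
\end{proof}

\begin{corollary}\label{cor:probit}
In the setting of Proposition~\ref{prop:stein}, let $\tau\in(0,1/2)$, $f_j=\mathbf 1\{p_j\ge0\}$ and $t_j=m_j/\sqrt{v_j+\tau^2}$. Then $\gamma\{v_j\le-\tau^2/4\}\lesssim\zeta\tau^{-4}$. Moreover, let $F:\R^5\to\R$ be $C^1$, with $|F|,|\nabla F|\le\Lambda$, and supported where $v_1,v_2\ge-\tau^2/2$. Then
\[
\big|\E[F(Y)(f_j-\Phi(t_j))]\big|\lesssim\Lambda\big(\tau^{1/d}+\zeta\tau^{-3}(1+\|\ell\|)\big).
\]
\end{corollary}

\begin{proof}
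Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\tau^2/4]$ and to $0$ on $[0,\infty)$, with $|\psi'|\lesssim\tau^{-2}$. Apply \eqref{eq:stein} with $\ell=0$ and $\Psi=z\psi(v_j)$. This gives $0\le\E[Z_j^2\psi(v_j)]\le\E[v_j\psi(v_j)]+O(\zeta\tau^{-2})$, which proves the first claim.

For the second, let $H(s,w)=\Phi(s/\sqrt w)$, so that $H_w=\frac12H_{ss}$. For $\theta\in[0,1]$ put
\[
g(\theta)=\E\big[F(Y)\,H\big(m_j+\theta Z_j,\ \tau^2+(1-\theta^2)v_j\big)\big].
\]
Then $g'(\theta)=\E[F(Y)(Z_jH_s-\theta v_jH_{ss})]$, which is the expression in \eqref{eq:stein} for $\Psi=FH_s$. On the support of $F$ the second argument of $H$ is at least $\tau^2/2$, so $H_s$, $H_{ss}$ and $H_{sw}$ are $O(\tau^{-3})$. Hence $|g(1)-g(0)|\lesssim\Lambda\zeta\tau^{-3}(1+\|\ell\|)$.

Finally, $g(0)=\E[F\Phi(t_j)]$ and $g(1)=\E[F\Phi(p_j/\tau)]$, and Fact~\ref{fact:poly} gives $\E|f_j-\Phi(p_j/\tau)|\lesssim\tau^{1/d}$.
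\end{proof}

\subsection{Probit Rules Cannot Cancel a Likelihood Ratio}

We begin with an exact statement in one complex variable $s$. Let $m_1,m_2,w_1,w_2,\ell$ be trigonometric polynomials with complex coefficients. Consider germs of holomorphic functions at $0$ that satisfy
\begin{equation}\label{eq:ode}
u_j'=-\tfrac12u_j^3w_j',\qquad G_j'=-t_jt_j'G_j,\qquad U_j'=t_j'G_j,\qquad X'=\ell'X,
\end{equation}
where $t_j=m_ju_j$. The solution of interest is $u_j=w_j^{-1/2}$, $G_j=\varphi(t_j)$, $U_j=\Phi(t_j)$, $X=e^\ell$, but we allow arbitrary initial values.

\begin{lemma}\label{lem:liouville}
If $U_1\equiv XU_2$ and $\ell'\not\equiv0$, then $U_1\equiv0$.
\end{lemma}

\begin{proof}
Either $u_j\equiv0$ or $u_j^{-2}-w_j$ is constant. So the field of meromorphic germs $\K=\mathbb C(e^{is},u_1,u_2)$ has transcendence degree one, and it is closed under differentiation. We claim:
\begin{equation}\label{eq:star}
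\text{if $t_j'G_j\not\equiv0$, then no $A\in\K$ satisfies $(AG_j)'=t_j'G_j$.}
\end{equation}
Indeed, such an $A$ would locally be an algebraic function of $t=t_j$ solving $dA/dt=tA+1$. Every solution of this equation is entire, and an entire algebraic function is a polynomial. Comparing degrees shows that no polynomial is a solution.

We may assume $X\not\equiv0$. Differentiating $U_1=XU_2$ gives
\begin{equation}\label{eq:U}
U_1=A_1G_1-A_2XG_2,\qquad\text{where } A_j=t_j'/\ell'\in\K .
\end{equation}
Suppose that $t_1'G_1\not\equiv0$. If $XG_2\in\K G_1$, then $U_1\in\K G_1$, contradicting \eqref{eq:star}. Otherwise the lines $\K G_1$ and $\K XG_2$ are independent over $\K$. Each is closed under differentiation, so differentiating \eqref{eq:U} gives $(A_1G_1)'=t_1'G_1$, again contradicting \eqref{eq:star}.

Hence $t_1'G_1\equiv0$, and \eqref{eq:U} becomes $U_2=-A_2G_2$. Now \eqref{eq:star} forces $t_2'G_2\equiv0$, and so $U_1\equiv0$.
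\end{proof}

\begin{proposition}\label{prop:rigid}
There is $C=C(d)$ such that the following holds for all $B\ge C$. Let $m_1,m_2,w_1,w_2$ be real polynomials on $\R^n$ of degree at most $d$. Let $\ell$ have degree at most $2$, with $\|\ell\|\le B$ and $\Var[\ell]\ge1/B$. Put $t_j=m_j/\sqrt{w_j}$ and $\Delta=\Phi(t_1)-e^\ell\Phi(t_2)$. Then
\[
\gamma\big\{w_1,w_2>0,\ \ \Phi(t_1)\ge1/B,\ \ e^\ell\le B,\ \ |\Delta|\le B^{-C}\big\}\le1/B .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.}
We may assume $w_j\neq0$. Replacing $(m_j,w_j)$ by $(\lambda m_j,\lambda^2w_j)$ for some $\lambda>0$, we may also assume $\|w_j\|=1$.

If $\|m_j\|>B^{10d}$, scale $m_j$ down to have norm $B^{10d}$. Outside an event of probability $O(B^{-2})$ we have $|w_j|\le B$ and $|m_j|\ge B^{-2d}\|m_j\|$. In that case $|t_j|\geq B$ both before and after scaling, so $\Phi(t_j)$ changes by at most $e^{-B^2/2}\le B^{-C-2}$. It therefore suffices to assume $\|m_j\|\le B^{10d}$ and to show that
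\[
\mathcal E=\big\{w_1,w_2>0,\ \ \Phi(t_1)\ge1/(2B),\ \ e^\ell\le B,\ \ |\Delta|\le2B^{-C}\big\}
\]
has probability $O(B^{-2})$.

\medskip\noindent\emph{Step 2: a random ellipse.}
Draw $x,y\sim\gamma$ independently and let $x(s)=x\cos s+y\sin s$. For each $s$, the points $x(s)$ and $x'(s)$ are independent draws from $\gamma$. Along this curve our five polynomials become trigonometric polynomials of degree at most $d$.

Let $B_1=B^{20d}$. Call $s$ \emph{good} if their derivatives of orders $0,\dots,2d$ at $s$ are at most $B_1$ in absolute value, and at $s$ we also have
\[
w_1,\ w_2,\ |\ell'|,\ \Phi(t_1),\ e^{-\ell}\ \ge\ 1/B_1 .
\]
By Parseval's identity in $s$ and rotation invariance, each of these derivatives has second moment $O(B^{20d})$. Also $\ell'=\nabla\ell(x(s))\cdot x'(s)$ is a Gaussian polynomial of degree at most $2$ with second moment $\E|\nabla\ell|^2\ge\Var[\ell]\geq 1/B$. Markov's inequality and Fact~\ref{fact:poly} give, for every fixed $s$,
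\begin{equation}\label{eq:bad}
\Pr[x(s)\in\mathcal E\text{ and $s$ is not good}]=O(B^{-2}).
\end{equation}

\noindent\emph{Step 3: some derivative of $\Delta$ is large.}
Let $z(s)$ list the derivatives of orders $0,\dots,2d$ of the five trigonometric polynomials, followed by $u_j,G_j,U_j$ (for $j=1,2$) and $X$. The trigonometric polynomials of degree at most $d$ are exactly the solutions of a fixed constant-coefficient linear equation of order $2d+1$. Together with \eqref{eq:ode}, this gives a system $z'=V(z)$, where $V$ is a polynomial map \emph{depending only on $d$}. Along any solution, the $i$-th derivative of $U_1-XU_2$ equals $P_i(z)$ for a fixed polynomial $P_i$.

By Hilbert's basis theorem, there is $k=k(d)$ such that $P_0,\dots,P_k$ generate the ideal generated by all the $P_i$. Take any complex common zero of $P_0,\dots,P_k$. The local holomorphic solution starting there has $U_1\equiv XU_2$, so by Lemma~\ref{lem:liouville} the coordinate product $U_1\ell'$ vanishes at that point. The Nullstellensatz now gives a polynomial identity
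\[
(U_1\ell')^{a}=\sum_{i=0}^kQ_i(z)P_i(z),
\]
where $a$ and the $Q_i$ depend only on $d$.

At a good $s$ we have $|z|\lesssim B_1$ and $|U_1\ell'|\ge B_1^{-2}$. So for some $C_1=C_1(d)$,
\[
\max_{0\le i\le k}|\Delta^{(i)}(s)|\ge B^{-C_1}.
\]
After increasing $C_1$, we also have $w_1,w_2>0$, $|z|\lesssim B_1$ and $|\Delta^{(k+1)}|\le B^{C_1}$ within distance $B^{-C_1}$ of $s$.

\medskip\noindent\emph{Step 4: $\Delta$ is rarely small.}
Split $[0,2\pi]$ into intervals of length $\sigma=\Theta(B^{-2C_1-2k-1})$, and consider an interval that contains a good point. The degree-$k$ Taylor polynomial of $\Delta$ at that point has supremum norm $\Omega(B^{-C_1}\sigma^k)$ on the interval. By the Remez inequality, its absolute value is $\Omega(B^{-C_1-2k}\sigma^k)$ outside a $B^{-2}$ fraction of the interval. The Taylor remainder is at most $B^{C_1}\sigma^{k+1}$, which is smaller by a factor $\Omega(B)$.

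So, for $C$ large enough, $|\Delta|>2B^{-C}$ outside a $B^{-2}$ fraction of every such interval. Averaging over $s$ and using \eqref{eq:bad} gives $\gamma(\mathcal E)=O(B^{-2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

Let $\beta=\min\{\alpha,\eps,\beta_0\}$ for a small constant $\beta_0=\beta_0(d)$. Set
\[
B=\beta^{-4},\qquad\delta=B^{-C},\qquad\tau=\delta^{C_2},\qquad\zeta=\tau^{C_3},
\]
where $C$ comes from Proposition~\ref{prop:rigid} and $C_2,C_3$ are large constants, chosen in that order. Take $M$ and $\cM$ from Proposition~\ref{prop:stein}.

Let $\cT$ be the class of all sets
\[
\big\{x:\ \big(m_1(Ax),\,v_1(Ax),\,m_2(Ax),\,v_2(Ax),\,\ell(Ax)\big)\in Q\big\},
\]
where $A$ is an affine map of $\R^n$, $(m_1,m_2)\in\cM$, the $v_j$ are $M$-simple, $\deg\ell\le h$, and $Q\subseteq\R^5$ is a product of intervals. If $\Sigma$ is known, we first transform it to $I_n$ and then allow only translations $A$.

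In both cases, once $(m_1,m_2)$ is fixed, membership of a point is decided by the signs of ten polynomials of degree $O(d)$ in $O(Mn^h)$ real parameters. By Warren's theorem, $\cT$ has VC dimension
\[
O(Mn^h+\log|\cM|)\le n^h\beta^{-O(1)}.
\]

\begin{lemma}\label{lem:sep}
There is $\theta=\beta^{O(1)}$ with the following property. Let $N_1,N_2$ be normal distributions with $\dtv(N_1,N_2)\ge\beta$ (both with covariance $I_n$ if $\Sigma$ is known). Let $\cD_j=N_j|_{f_j}$, where $f_j$ is a degree-$d$ PTF of mass $\alpha_j\geq\beta$ under $N_j$. Then some $S\in\cT$ has $|\cD_1(S)-\cD_2(S)|\ge\theta$.
\end{lemma}

\begin{proof}
Using the map $A$, we may assume $N_1=\gamma$. Let $\ell=\log(dN_2/d\gamma)+\log(\alpha_1/\alpha_2)$, a polynomial of degree at most $\min\{2,h\}$. Then
\begin{equation}\label{eq:diff}
\alpha_1(\cD_1-\cD_2)=(f_1-e^\ell f_2)\,\gamma,\qquad\E[e^\ell]\le1/\beta,\qquad\Var[\ell]\gtrsim\beta^2,
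\end{equation}
where the last bound is \eqref{eq:varl}.

Let $R=3\log(1/\beta)$. We have $\gamma\{\ell>R\}\le\beta^2$ and $\cD_2\{\ell<-R\}\le\beta^2$. If $\cD_1\{\ell<-R\}\ge1/4$, then $S=\{\ell<-R\}$ works. So we may assume
\[
\E[f_1\mathbf 1\{|\ell|\le R\}]\ge\tfrac34\alpha_1-\beta^2\ge\beta/2 .
\]
By Fact~\ref{fact:poly} this implies $\|\ell\|\le O(R/\beta^2)\le B$.

Write $f_j=\mathbf 1\{p_j\ge0\}$ with $\|p_j\|=1$, and take $Y,t_1,t_2$ from Corollary~\ref{cor:probit}. Let $\chi=\chi(Y)\in[0,1]$ be a smooth cutoff with gradient $O(\tau^{-2})$ that
\begin{itemize}
\item equals $1$ where $|\ell|\le R$ and, for both $j$, $|m_j|\le1/\tau$ and $-\tau^2/4\le v_j\le1/\tau$;
\item is supported where $|\ell|\le R+1$ and, for both $j$, $|m_j|\le2/\tau$ and $-\tau^2/2\le v_j\le2/\tau$.
\end{itemize}
Markov's inequality and the first part of Corollary~\ref{cor:probit} give $\E[\chi f_1]\ge\beta/2-O(\tau^2)$. The second part then gives $\E[\chi\Phi(t_1)]\ge\beta/3$. Here and below we use that, in the proof of the corollary, the term $\tau^{1/d}$ is multiplied only by $\sup|F|$; the gradient bound enters only the term containing $\zeta$.

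It follows that $\chi\Phi(t_1)\ge\beta/6$ with probability at least $\beta/6$. On this event $\chi\geq\beta/6$, $\Phi(t_1)\ge1/B$ and $e^\ell\le B$. Proposition~\ref{prop:rigid}, with $w_j=v_j+\tau^2$, shows that $|\Delta|\ge\delta$ on a part of this event of probability at least $\beta/12$. Hence
\[
\E[\chi\Delta^2]\ge\beta^2\delta^2/72 .
\]

Let $F=\chi\Delta$, viewed as a function of $Y$. Both $F$ and $e^\ell F$ are bounded by $O(\beta^{-6})$, and their gradients are $O(\tau^{-3})$. Applying Corollary~\ref{cor:probit} to each of them gives
\[
\E[F\cdot(f_1-e^\ell f_2)]\ \ge\ \E[\chi\Delta^2]-O\big(\beta^{-6}\tau^{1/d}+\zeta\tau^{-6}B\big)\ \ge\ \beta^2\delta^2/100 .
\]
By \eqref{eq:diff}, $\E_{\cD_1}[F]-\E_{\cD_2}[F]\ge\beta^2\delta^2/100$.

The function $F$ is supported in $[-2/\tau,2/\tau]^5$. Partition this cube into $\tau^{-O(1)}$ boxes of side at most $\tau^4$. On each box $F$ varies by $O(\tau)$, which is negligible compared with $\beta^2\delta^2$. So for some box $Q$, the event $\{Y\in Q\}$ has probabilities under $\cD_1$ and $\cD_2$ that differ by at least $\tau^{O(1)}$.
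\end{proof}

The estimator is as follows.
\begin{enumerate}
\item Draw $n^h\beta^{-O(1)}$ samples, and let $\widehat{\cD}$ be their empirical distribution.
\item Find $(\hat\mu,\hat\Sigma)$ and a degree-$d$ PTF $\hat f$ of mass at least $\alpha$ under $N(\hat\mu,\hat\Sigma)$ such that $N(\hat\mu,\hat\Sigma)|_{\hat f}$ and $\widehat\cD$ agree to within $\theta/3$ on every set in $\cT$. If $\Sigma$ is known, require $\hat\Sigma=\Sigma$.
\item Output $(\hat\mu,\hat\Sigma)$, or an arbitrary answer if no solution exists.
\end{enumerate}
By Fact~\ref{fact:vc}, with probability $0.99$ the true triple $(\mu,\Sigma,f)$ is a solution. In that case every solution agrees with the true distribution to within $2\theta/3$ on $\cT$. Lemma~\ref{lem:sep} then gives $\dtv(N(\hat\mu,\hat\Sigma),N(\mu,\Sigma))<\beta\le\eps$. \qed

\section{An $\Omega(n^{\lfloor d/2\rfloor})$-Sample Lower Bound}

In this section $h=\lfloor d/2\rfloor\ge1$ and $N=\lfloor(n-1)/h\rfloor$, and $n$ is large.

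\subsection{Useful Preliminaries}

\begin{lemma}\label{lem:conc}
Let $R$ be a $C^2$ function of a standard Gaussian vector, with $\|\nabla^2R\|_{\mathrm{op}}\le\lambda$ everywhere and $\E|\nabla R|^2\le\lambda^2$. If $T\geq0$ and $T\lambda$ is at most a small absolute constant, then $\E\exp(T(R-\E R))\le1+O(T^2\lambda^2)$.
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality \cite{Pis86} bounds the left side by $\E\exp(\pi^2T^2|\nabla R|^2/8)$. The function $|\nabla R|/\lambda$ is $1$-Lipschitz with mean at most $1$, so it has Gaussian tails. The claim follows.
\end{proof}

For $x^1,\dots,x^h\in\R^N$ and a pair $G=(G_1,G_2)$ of tensors in $(\R^N)^{\otimes h}$, define
\[
q_i(x)=\ip{G_i,x^1\otimes\dots\otimes x^h},\qquad z_G(x)=\frac{(q_1(x),q_2(x))}{|x^1|\cdots|x^h|}.
\]
We give $G$ independent $N(0,1)$ entries. Then $z_G(x)\sim N(0,I_2)$ for every fixed $x$ with nonzero blocks.

\begin{lemma}\label{lem:kernel}
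Let $K:\R^2\times\R^2\to\R$ be measurable with $|K|=O(1)$. Suppose that in each argument separately, $K$ is even and has mean zero under $N(0,I_2)$. Let $G,G'$ be independent, and put $R=\E_x[K(z_G(x),z_{G'}(x))]$ for standard Gaussian $x^1,\dots,x^h$. If $T\le cN^h$ for a small enough constant $c$, then $\E[e^{TR}]\le1+O(c^2)+o(1)$.
\end{lemma}

\begin{proof}
The kernel need not be smooth, but averaging over the last block smooths it. For $g=(g_1,\dots,g_4)\in(\R^N)^4$ and a uniform unit vector $y\in\R^N$, let
\[
\psi(g)=\E_y\big[K\big((g_1\cdot y,g_2\cdot y),(g_3\cdot y,g_4\cdot y)\big)\big].
\]
Let $\xi=\bigotimes_{i<h}x^i/|x^i|$, and view $(G,G')$ as a $4N\times N^{h-1}$ Gaussian matrix $W$. Then $R=\E_\xi[\psi(W\xi)]$. For an independent copy $\xi'$ of $\xi$,
\begin{equation}\label{eq:xi}
\E[\xi\xi^\top]=N^{-(h-1)}I,\qquad\E[(\xi\cdot\xi')^4]\lesssim N^{-2(h-1)}.
\end{equation}
The function $\psi$ is even and has mean zero in $(g_1,g_2)$, and likewise in $(g_3,g_4)$. So it has no Hermite components of degree less than $4$.

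\medskip\noindent\emph{A smooth majorant.}
We have $\psi(g)=k(\Gamma)$, where $\Gamma=(g_a\cdot g_b/N)_{a,b\le4}$. For invertible $\Gamma$, the vector $(g_a\cdot y)_{a\le4}$ has density
\[
c_N\det(\Gamma)^{-1/2}\big(1-z^\top\Gamma^{-1}z/N\big)_+^{(N-6)/2},\qquad c_N=O(1).
\]
For $\|\Gamma-I\|_F\le1/2$, the first two derivatives of this density in $\Gamma$ are $O((1+|z|)^4e^{-\Omega(|z|^2)})$. Hence $k$ has $C^2$ norm $O(1)$ on this ball.

Use a smooth cutoff to interpolate between $k$ and the constant $\sup|K|$. This gives $\tilde k\ge k$, of $C^2$ norm $O(1)$, that equals $k$ for $\|\Gamma-I\|_F\le1/4$ and is constant for $\|\Gamma-I\|_F\ge1/2$. Put $\tilde\psi(g)=\tilde k(\Gamma)$. The chain rule gives
\begin{equation}\label{eq:psi}
\|\nabla^2\tilde\psi\|_{\mathrm{op}}\lesssim1/N,\qquad|\nabla\tilde\psi|\lesssim N^{-1/2}\big(|\nabla\tilde k(I)|+\|\Gamma-I\|_F\big).
\end{equation}
For standard Gaussian $g$, we have $\tilde\psi=\psi$ outside an event of probability $e^{-\Omega(N)}$. So $\|J_i\tilde\psi\|\le e^{-\Omega(N)}$ for $i\le3$.

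Now expand $\tilde\psi=\tilde k(I)+\ip{\nabla\tilde k(I),\Gamma-I}+O(\|\Gamma-I\|_F^2)$. The linear term lies in $\cH_2$ and has norm $\Theta(|\nabla\tilde k(I)|/\sqrt N)$, while the remainder has norm $O(1/N)$. Projecting onto $\cH_2$ shows that $|\nabla\tilde k(I)|\lesssim N^{-1/2}$. By \eqref{eq:psi}, $\E|\nabla\tilde\psi|^2\lesssim N^{-2}$.

\medskip\noindent\emph{Concentration.}
Let $\widetilde R(W)=\E_\xi[\tilde\psi(W\xi)]\ge R$. Its mean is at most $e^{-\Omega(N)}$. By \eqref{eq:xi} and \eqref{eq:psi}, its Hessian has operator norm $O(N^{-h})$. Since $W\xi$ and $W\xi'$ are standard Gaussian vectors with correlation $\xi\cdot\xi'$,
\[
\E|\nabla\widetilde R|^2=\sum_{i\ge1}i\,\|J_i\tilde\psi\|^2\,\E[(\xi\cdot\xi')^i]\le e^{-\Omega(N)}+\E[(\xi\cdot\xi')^4]\cdot\E|\nabla\tilde\psi|^2\lesssim N^{-2h}.
\]
Now apply Lemma~\ref{lem:conc} to $\widetilde R$ with $\lambda=O(N^{-h})$.
\end{proof}

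\subsection{Proof of Theorem~\ref{thm:lb}}

Write a point as $(x_0,x^1,\dots,x^h)$, where $x_0$ is the first coordinate. Any leftover coordinates are independent noise, and we omit them. For the mean $\pm e_1/4$ we use the random truncation set
\[
S_\pm=\Big\{q_1^2+q_2^2\ \ge\ \pm x_0\Big(\prod_{i=1}^h|x^i|^2-\prod_{i=1}^h(|x^i|^2-N)\Big)\Big\}.
\]
The leading terms of the two products cancel, so this is a PTF of degree at most $2h\le d$. Equivalently,
\[
S_\pm=\{|z_G(x)|^2\ge\pm\tilde x_0\},\qquad\text{where}\quad\tilde x_0=(1-\omega)x_0,\quad\omega=\prod_{i=1}^h\Big(1-\frac N{|x^i|^2}\Big).
\]

A \emph{shadow sample} is obtained by drawing $x\sim N(\pm e_1/4,I_n)$ and reporting $x^1,\dots,x^h$ together with a symbol. The symbol is $\tilde x_0$ if $x\in S_\pm$, and $\bot$ otherwise. Accepted points can be recovered from their reports, since $\omega\ne1$ almost surely. Let $T=\lfloor cN^h\rfloor$. Let $\mathcal P_\pm$ be the law of $T$ shadow samples that share one random $G$.

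Let $Q_0$ be the law on $\R\cup\{\bot\}$ with density $\min\{\varphi(s-\frac14),\varphi(s+\frac14)\}$ on $\R$. It gives $\R$ mass $2\Phi(-1/4)\in(0.80,0.81)$. Let $Q$ be the law of standard Gaussian $x^1,\dots,x^h$ together with an independent symbol from $Q_0$. We claim that, for small enough $c$ and both signs,
\begin{equation}\label{eq:close}
\dtv(\mathcal P_\pm,Q^{\otimes T})\le0.01 .
\end{equation}

First, replace $\tilde x_0$ by an independent $N(\pm\frac14,1)$ variable, both in the acceptance rule and in the report. The squared Hellinger distance incurred per sample is $O(\E\min\{1,\omega^2\})$. With probability $1-e^{-\Omega(N)}$ every block has $|x^i|^2\ge N/2$, and then $\omega^2\le\prod_i4(|x^i|^2/N-1)^2$. So the cost per sample is $O(N^{-h})$, and $\mathcal P_\pm$ changes by $O(\sqrt c)$ in total variation.

After this replacement, the law of the symbol given $G$ and $x^1,\dots,x^h$ depends only on $z=z_G(x)$. Call it $P_z$. For $z\sim N(0,I_2)$ we have $\Pr[|z|^2\ge\pm s]=\min\{1,e^{\mp s/2}\}$, and
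\[
\varphi(s\mp\tfrac14)\min\{1,e^{\mp s/2}\}=\min\{\varphi(s-\tfrac14),\varphi(s+\tfrac14)\}.
\]
Thus $\E_z[P_z]=Q_0$ for both signs. Consequently the kernel
\[
K(z,z')=\int\frac{dP_z}{dQ_0}\,\frac{dP_{z'}}{dQ_0}\,dQ_0-1
\]
has mean zero in each argument. It is even in each argument. It is also bounded, because $dP_z/dQ_0$ is at most $e^{|s|/2}$ at $s\in\R$ and is $O(1)$ at $\bot$. With $R$ as in Lemma~\ref{lem:kernel}, the $\chi^2$-divergence of the modified experiment from $Q^{\otimes T}$ is
\[
\E_{G,G'}[(1+R)^T]-1\le\E[e^{TR}]-1\le O(c^2)+o(1).
\]
This proves \eqref{eq:close}.

Under $Q^{\otimes T}$, at least $0.7T$ points are accepted with probability $1-o(1)$. Under $\mathcal P_\pm$ this event therefore has probability at least $0.98$. Given any $G$ for which $S_\pm$ has mass below $1/2$, the event has probability $o(1)$. So $S_\pm$ has mass at least $1/2$ with probability at least $0.97$.

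Suppose that the estimator uses at most $T/2$ samples, and run it on the first accepted points. Given $G$, these are independent draws from the truncated distribution. The two candidate normal distributions are at distance more than $0.19$, so choosing the one closer to the output identifies the sign with probability at least $2/3-0.05>0.6$. But \eqref{eq:close} implies that no procedure identifies a uniformly random sign with probability above $0.51$. \qed

\begin{thebibliography}{DKRRY21}\small

\bibitem[AAL23]{AAL23} J.~Arbas, H.~Ashtiani, and C.~Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML, 2023.

\bibitem[AB99]{AB99} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[AW15]{AW15} R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab.\ Theory Related Fields}, 2015.

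\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math.\ Res.\ Lett.}, 2001.

\bibitem[DGTZ18]{DGTZ18} C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS, 2018.

\bibitem[DKPZ24]{DKPZ24} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. Statistical query lower bounds for learning truncated Gaussians. COLT, 2024.

\bibitem[DKRRY21]{DKRRY21} C.~Dwork, M.~Kim, O.~Reingold, G.~Rothblum, and G.~Yona. Outcome indistinguishability. STOC, 2021.

\bibitem[DLNS24]{DLNS24} A.~De, H.~Li, S.~Nadimpalli, and R.~Servedio. Detecting low-degree truncation. STOC, 2024. arXiv:2402.08133.

\bibitem[DMR18]{DMR18} L.~Devroye, A.~Mehrabian, and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

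\bibitem[DNS23]{DNS23} A.~De, S.~Nadimpalli, and R.~Servedio. Testing convex truncation. SODA, 2023.

\bibitem[DS14]{DS14} A.~De and R.~Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC, 2014.

\bibitem[Gab99]{Gab99} A.~Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In \emph{The Arnoldfest}, 1999.

\bibitem[KTZ19]{KTZ19} V.~Kontonis, C.~Tzamos, and M.~Zampetakis. Efficient truncated statistics with unknown truncation. FOCS, 2019.

\bibitem[LMZ24]{LMZ24} J.~Lee, A.~Mehrotra, and M.~Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS, 2024.

\bibitem[LMZ25]{LMZ25} J.~Lee, A.~Mehrotra, and M.~Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428.

\bibitem[NP12]{NP12} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

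\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 1986.

\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

\bibitem[VW26]{VW26} A.~V\'ari-Kakas and M.~Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

\bibitem[Yat85]{Yat85} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann.\ Statist.}, 1985.

\end{thebibliography}

\appendix

\section{Detecting Truncation of an Unknown Normal Distribution}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:detect}]
\emph{Upper bound.} Let $\beta=\min\{\alpha,\eps\}$. Run the estimator of Theorem~\ref{thm:ub} with accuracy $c\beta^2$, for a small constant $c$, and change coordinates so that its output is $\gamma$. By Fact~\ref{fact:tv} and a direct Gaussian integral, the true normal distribution has a density $\rho$ with respect to $\gamma$ satisfying $\|\rho-1\|\lesssim c\beta^2$. The data has density $g=\rho f/\E[\rho f]$, and $\|g\|\lesssim1/\beta$.

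Let $\Pi=J_1+\dots+J_d$. If there is no truncation, then $\|\Pi g\|\lesssim c\beta^2$. For the other case we use the bound
\[
\|\Pi f\|\gtrsim\min\{\E f,1-\E f\},
\]
valid for all degree-$d$ PTFs \cite[Section~3.1]{DLNS24}. It gives $\|\Pi g\|\ge\Omega(\beta)-O(c\beta)=\Omega(\beta)$.

Now apply the statistic of \cite{DLNS24}. Map each point to its vector of Hermite features of degrees $1,\dots,d$, average over each of two fresh batches of $T$ points, and take the inner product of the averages. The expectation is $\|\Pi g\|^2$. Every $q$ of degree at most $d$ has $\E[gq^2]\le\|g\|\|q^2\|\lesssim\|q\|^2/\beta$, so the covariance matrix of the features has operator norm $O(1/\beta)$. The variance of the statistic is therefore
\[
O\big(\beta^{-3}/T+\beta^{-2}n^d/T^2\big).
\]
By Chebyshev's inequality, $T=n^{d/2}\beta^{-O(1)}$ suffices.

\medskip\noindent\emph{Lower bound.} We adapt the argument of \cite[Section~4]{DLNS24} to $\gamma$. Take $d$ blocks of size $N=\lfloor n/d\rfloor$ and a standard Gaussian tensor $G$, and let $p=\ip{G,x^1\otimes\dots\otimes x^d}$. Since $p$ is odd in $x^1$, the set $\{p\ge0\}$ has mass $1/2$.

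Given $T$ points drawn from $\gamma$, the values $p(x)/\prod_i|x^i|$ are jointly normal with unit variances. Their covariance matrix $\Gamma$ satisfies $\E\|\Gamma-I\|_F^2\le T^2N^{-d}$. By Fact~\ref{fact:tv}, the points together with the signs of $p$ are within total variation distance $O(TN^{-d/2})$ of the points together with independent fair signs. Keeping the first $T/3$ points with positive sign shows that detection requires $\Omega(n^{d/2})$ samples.
\end{proof}

\end{document}
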